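# Stochastic Model Predictive Control using Brownian Bridge Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic model predictive control (SMPC) of linear systems with additive Gaussian disturbances and half-space chance constraints. Schlüter and Allgöwer proposed to interpolate the initial state and its variance between the last prediction and the measurement. Their main theorem states that the chance constraints hold in closed loop, conditioned on any time at which the measurement is adopted in full. We show that this fails for their scheme: the violation probability can be arbitrarily close to one. We then prove a stronger statement for a randomized scheme, which replaces the line segment by a Brownian bridge and selects the interpolation variable by a stopping rule. The exact Gaussian tightening and the variable-size tubes are retained. Under initial feasibility and standard terminal conditions, the chance constraints hold conditioned on the planning information at *every* earlier time, for every value of the interpolation variable. Conditioned on the entire measured history, they hold whenever the measurement is adopted in full, and with an explicit loss otherwise.

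## I. Introduction

Model predictive control handles constraints by repeatedly solving an optimal control problem. Under random disturbances, the constraints are commonly required to hold with a prescribed probability [2]. If the disturbances are unbounded, the measured state can make the problem infeasible, so the controller must decide how much of the measurement to use. This decision depends on the disturbance and therefore distorts the distribution on which the constraint tightening rests. Starting from the variance interpolation of Schlüter and Allgöwer [1], we construct an initialization that causes no such distortion.

*Related work.* Existing schemes differ mainly in whether the measurement enters the tightened constraints.

In one group it does. Farina et al. [3] either reset mean and variance to the measurement or fall back on the last prediction. Köhler and Zeilinger [5, Sec. IV] explain why such resets need not give closed-loop guarantees. Guarantees are obtained in [4], and for interpolated initial states in [5], [6], by using symmetric tubes that do not shrink at a reset. Recent schemes for saturated inputs [7] and data-driven models [8] tighten with moment or sub-Gaussian bounds. The work closest to ours is [1], which combines shrinking tubes with the exact one-sided Gaussian quantile. Its Theorem 2 asserts constraint satisfaction conditioned on each full reset. Conditioning on partial resets is examined there by simulation and left open.

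In the other group, called indirect feedback [9], [10], the nominal state is never reset. One-sided tightening is then valid, but the tube ignores the measurements and the guarantee is conditioned on the initial time.

A third route is taken by Wang and Gros [11] and Bartos et al. [12]. They start from the measurement, but replace each probability level by the one that the previous plan attains in hindsight. This even permits optimizing the feedback online [12]. The prescribed level is again guaranteed conditioned on the initial time, and later conditional levels can fall below it.

Our probabilistic tool is borrowed. Revealing a random vector gradually through Gaussian noise is the idea of stochastic localization [13]. Adaptive stopping of such a process is used in differential privacy [14], and added noise removes selection bias in data fission [15]. Our sampling procedure adapts the walk on moving spheres [16]. We are not aware of an earlier use of these ideas to initialize SMPC.

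*Contribution.* For linear Gaussian systems, with the LQR gain as tube feedback and a standard terminal set, we obtain the following.

1. A randomized scheme with exact tightening and shrinking tubes has the guarantee asserted in [1, Thm. 2]. It also admits conditioning on every partial reset (Theorem 2). To our knowledge, no earlier scheme combines these properties.
2. For probability levels of at least one half, suitable stopping rules miss a full reset at most twice as often as the measurement leaves an explicit convex admissible set (Theorem 4). Among initializations that keep the error exactly Gaussian, the factor two is optimal and randomization is necessary (Proposition 1).
3. The scheme of [1] does not have the asserted guarantee (Proposition 3), so some modification is unavoidable.

The conditional guarantees extend, without the explicit loss formula and without a claim of tractability, to continuous nonlinear systems with recoverable disturbances, closed constraint sets and compactly parameterized feedback chosen online (Theorem 5).

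*Notation.* A subscript, as in $z_k(t)$, denotes a prediction made at time $t$ for time $t+k$. We write $\|x\|_Q^2=x^\top Qx$. The standard normal distribution function is $\Phi$, with $\Phi^{-1}(1)=\infty$. By $X\mid\mathcal G\sim\mathcal N(m,V)$ we mean that $m,V$ are $\mathcal G$-measurable and give the conditional law of $X$. Conditional statements hold almost surely.

## II. Problem Setup

We consider

$$x(t+1)=Ax(t)+Bu(t)+w(t)\tag{1}$$

with measured state $x(t)\in\mathbb R^n$, deterministic $x(0)$, stabilizable $(A,B)$, and independent $w(t)\sim\mathcal N(0,W)$, $W\succ0$. There are finitely many chance constraints

$$\mathbb P(c_i^\top x(t)\le d_i)\ge\varrho_i,\qquad \mathbb P(c_j^\top u(t)\le d_j)\ge\varrho_j,\tag{2}$$

with levels in $(0,1)$. Their conditioning is the subject of Theorem 2. We set $q_i=\Phi^{-1}(\varrho_i)$, and likewise $q_j$.

The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Let $K$ be the LQR gain and $P$ the Riccati solution. Put $A_K=A+BK$, $S=R+B^\top PB$ and $\ell_{ss}=\operatorname{tr}(PW)$.

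We split $x=z+e$ and use $u=v+Ke$. The nominal state and the error variance are predicted by

$$z_{k+1}=Az_k+Bv_k,\qquad V_{k+1}=A_KV_kA_K^\top+W.\tag{3}$$

Let $V_\infty$ be the fixed point of the second recursion. If $V_0\preceq V_\infty$, then $V_k\preceq V_\infty$ for all $k$.

## III. Stochastic Model Predictive Control

At time $t\ge1$, abbreviate the last prediction by $\hat z=z_1(t-1)$ and $\hat V=V_1(t-1)$. In [1], the optimizer chooses $\xi\in[0,1]$ in

$$z_0(t)=(1-\xi)x(t)+\xi\hat z,\qquad V_0(t)=\xi^2\hat V.\tag{4}$$

The analysis there treats the resulting error as a centered Gaussian. This would be correct if $\xi$ were fixed in advance. However, the optimizer sees the error first. It can discard favorable errors and keep unfavorable ones inside the tube, where they accumulate.

To remove this bias, we connect the same two endpoints by a random path. Let $\beta(t)$, $t\ge1$, be standard $n$-dimensional Brownian bridges on $[0,1]$, independent of each other and of the disturbances. Define

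$$\zeta_\theta=(1-\theta)\hat z+\theta x(t)+\hat V^{1/2}\beta_\theta(t),\qquad\theta\in[0,1].\tag{5}$$

The controller follows this path from $\zeta_0=\hat z$ towards $\zeta_1=x(t)$ and stops without looking ahead.

Formally, let $\mathcal G_0$ be the trivial $\sigma$-field. Given $\mathcal G_{t-1}$, put

$$\mathcal H_\theta=\bigcap_{s>\theta}\Big(\mathcal G_{t-1}\vee\sigma\big(\zeta_r:r\le\min\{s,1\}\big)\Big).\tag{6}$$

For an $(\mathcal H_\theta)$-stopping time $\tau=\tau(t)\in[0,1]$, set

$$z_0(t)=\zeta_\tau,\quad \xi(t)=\sqrt{1-\tau},\quad V_0(t)=\xi(t)^2\hat V,\quad \mathcal G_t=\mathcal H_\tau.\tag{7}$$

As in (4), $\xi=1$ keeps the prediction, and $\xi=0$ is a *full reset* to $(x(t),0)$.

We call $\mathcal G_t$ the *planning information*. It increases with $t$ and contains all nominal states and interpolation variables up to time $t$. It is part of the *full history*

$$\mathcal F_t=\sigma\big(w(0),\dots,w(t-1),\beta(1),\dots,\beta(t)\big),$$

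which also contains all measurements up to time $t$.

### A. Constraint Tightening

We use the exact Gaussian tightening of [1]:

$$c_i^\top z+q_i\sqrt{c_i^\top Vc_i}\le d_i,\tag{8a}$$

$$c_j^\top v+q_j\sqrt{c_j^\top KVK^\top c_j}\le d_j.\tag{8b}$$

### B. Cost Function

The Riccati equation gives the standard identity

$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2.\tag{9}$$

Along a plan, $u_k-Kx_k=v_k-Kz_k$. Suppose the plan reverts to the LQR after $N$ steps. By (9), its expected infinite-horizon cost in excess of $\ell_{ss}$ per step, given $x(t)$, is

$$\|x(t)\|_P^2-\operatorname{tr}(PV_\infty)+\sum_{k=0}^{N-1}\|v_k-Kz_k\|_S^2.$$

Only the sum depends on the plan, so the optimizer needs no access to $x(t)$.

### C. Terminal Constraints

The terminal set $\mathcal Z_F$ is nonempty, closed and convex, with $A_K\mathcal Z_F\subseteq\mathcal Z_F$. We assume that (8) holds for all $z\in\mathcal Z_F$, $v=Kz$ and $0\preceq V\preceq V_\infty$.

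### D. SMPC Scheme

For an initial pair $(z,V)$, define

$$\begin{aligned}J^*(z,V)=\min_{v_0,\dots,v_{N-1}}\ &\sum_{k=0}^{N-1}\|v_k-Kz_k\|_S^2\\ \text{s.t. }\ &(z_0,V_0)=(z,V),\quad (3),\quad z_N\in\mathcal Z_F,\\ &\text{(8a) for }(z_k,V_k),\quad 1\le k\le N,\\ &\text{(8b) for }(v_k,V_k),\quad 0\le k<N,\end{aligned}\tag{10}$$

with $J^*=\infty$ in case of infeasibility. This problem is strictly convex, and it is a quadratic program if $\mathcal Z_F$ is polyhedral.

The set

$$\mathcal D=\{(z,V,b):V\succeq0,\ b\in\mathbb R,\ J^*(z,V)\le b\}$$

is closed. Indeed, along a convergent sequence in $\mathcal D$ the optimal corrections $v_k-Kz_k$ are bounded, and any limit point is feasible and obeys the cost bound. Hence $J^*$ is lower semicontinuous. The unique minimizer therefore has a Borel graph and is Borel measurable.

The scheme starts from $z_0(0)=x(0)$, $V_0(0)=0$, $\xi(0)=0$ and a finite cost budget $b(0)\ge J^*(x(0),0)$. At time $t$ it proceeds as follows.

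1. If $t\ge1$, initialize by (7) with any stopping time $\tau\le\bar\tau$, where
$$\bar\tau=\inf\{\theta\in[0,1]:(\zeta_\theta,(1-\theta)\hat V,b(t))\notin\mathcal D\},\qquad\inf\emptyset=1.$$
2. Solve (10) for $(z_0(t),V_0(t))$, with value $J^*(t)$. Apply $u(t)=Kx(t)+\gamma(t)$, where $\gamma(t)=v_0(t)-Kz_0(t)$.
3. Choose a $\mathcal G_t$-measurable $b(t+1)$ with
$$J^*(t)\le b(t+1)+\|\gamma(t)\|_S^2\le b(t).\tag{11}$$

Here $\bar\tau$ is itself a stopping time, since the path is continuous, $\mathcal D$ is closed and (6) is right-continuous. The choice $\tau=\bar\tau$ advances as far as possible, while $\tau=0$ recovers indirect feedback. Section IV-C gives a rule that needs only finitely many computations.

## IV. Theoretical Guarantees

Although the measurement is unbounded, the path cannot jump out of the feasible set. This gives recursive feasibility.

**Theorem 1.** *If $J^*(x(0),0)<\infty$, then the scheme is well defined and $J^*(t)\le b(t)$ for all $t$ and all realizations.*

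*Proof.* Suppose that $J^*(t)\le b(t)$ and $V_0(t)\preceq V_\infty$, as is true at $t=0$. Then (11) can be met. Shift the optimal inputs and append $Kz_N(t)$. By Section III-C, this plan is feasible for $(z_1(t),V_1(t))$. Its cost is $J^*(t)-\|\gamma(t)\|_S^2\le b(t+1)$.

The continuous path at time $t+1$ thus starts in the closed set $\mathcal D$, so it lies in $\mathcal D$ on all of $[0,\bar\tau]$. Finally, $V_0(t+1)\preceq V_1(t)\preceq V_\infty$. ∎

Initial feasibility is assumed from now on.

### A. Chance Constraint Satisfaction in Closed Loop

The first step is that stopping introduces no selection bias. This is a form of the strong Markov property.

**Lemma 1.** *Let $X\mid\mathcal G\sim\mathcal N(m,V)$ with $V\succeq0$, and let $\beta$ be a standard Brownian bridge independent of $\mathcal G\vee\sigma(X)$. Define $\zeta$ and $\mathcal H$ by (5) and (6), with $(m,V,X,\mathcal G)$ in place of $(\hat z,\hat V,x(t),\mathcal G_{t-1})$. Then every stopping time $\tau\in[0,1]$ satisfies*

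$$X\mid\mathcal H_\tau\sim\mathcal N\big(\zeta_\tau,(1-\tau)V\big).$$

*Proof.* Given $\mathcal G$, the process $\zeta_\theta-m=\theta(X-m)+V^{1/2}\beta_\theta$ is centered Gaussian. Its covariance at times $\theta,s$ is

$$\theta sV+(\min\{\theta,s\}-\theta s)V=\min\{\theta,s\}V.$$

It therefore has conditionally independent increments. Since $\zeta_1=X$, for each vector $\lambda$,

$$M_\theta:=\exp\!\big(\mathrm i\lambda^\top\zeta_\theta-\tfrac12(1-\theta)\lambda^\top V\lambda\big)=\mathbb E\big[\mathrm e^{\mathrm i\lambda^\top X}\,\big|\,\mathcal G\vee\sigma(\zeta_r:r\le\theta)\big].$$

The martingale $M$ is bounded and continuous, so it is also a martingale for the right-continuous filtration $\mathcal H$. Optional sampling gives $\mathbb E[\mathrm e^{\mathrm i\lambda^\top X}\mid\mathcal H_\tau]=M_\tau$. This holds simultaneously for all rational $\lambda$, which identifies the conditional law. ∎

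Consequently, the predicted distributions are exact in closed loop.

**Lemma 2.** *For all $t\ge0$,*

$$x(t)\mid\mathcal G_t\sim\mathcal N(z_0(t),V_0(t)),\qquad x(t+1)\mid\mathcal G_t\sim\mathcal N(z_1(t),V_1(t)).$$

*Proof.* The first statement holds at $t=0$. Assume it holds at $t$, and put $e(t)=x(t)-z_0(t)$. The solution of (10) is $\mathcal G_t$-measurable, and

$$x(t+1)=z_1(t)+A_Ke(t)+w(t).\tag{12}$$

Since $w(t)$ is independent of $\mathcal F_t$, the second statement follows. The bridge $\beta(t+1)$ is independent of $\mathcal F_t\vee\sigma(w(t))$. Lemma 1 now gives the first statement at $t+1$. ∎

We can now state the main result.

**Theorem 2.** *Consider the initially feasible scheme of Section III-D, with any stopping times $\tau\le\bar\tau$. Fix a constraint in (2), with level $\varrho$, and let $\mathcal E$ be the event that its state or input inequality is violated at time $t$. For every $t_0<t$ the following hold.*

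*(a) Whatever the value of $\xi(t_0)$,*

$$\mathbb P(\mathcal E\mid\mathcal G_{t_0})\le1-\varrho.$$

*(b) With $\kappa=\sqrt{\det V_1(t_0)/\det W}$ and $\delta=\|A_Ke(t_0)\|_{W^{-1}}$,*

$$\mathbb P(\mathcal E\mid\mathcal F_{t_0})\le\Phi\Big(\Phi^{-1}\big(\min\{1,\kappa(1-\varrho)\}\big)+\delta\Big).\tag{13}$$

*(c) On the event $\{\xi(t_0)=0\}$,*

$$\mathbb P(\mathcal E\mid\mathcal F_{t_0})\le1-\varrho.$$

*Proof.* (a) For a state constraint, Lemma 2 and (8a) for $(z_1(t-1),V_1(t-1))$ give $\mathbb P(\mathcal E\mid\mathcal G_{t-1})\le1-\varrho$. For an input constraint, Lemma 2 gives

$$u(t)\mid\mathcal G_t\sim\mathcal N\big(v_0(t),KV_0(t)K^\top\big),$$

so (8b) yields $\mathbb P(\mathcal E\mid\mathcal G_t)\le1-\varrho$. In both cases the tower property proves the claim.

(b) We first show that the past influences $\mathcal E$ only through $\mathcal G_{t_0}$ and $x(t_0+1)$. Let $\Xi=(w(s),\beta(s))_{s>t_0}$ and

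$$\mathcal K=\mathcal G_{t_0}\vee\sigma\big(x(t_0+1),\Xi\big).$$

By construction, $\mathcal G_s\subseteq\mathcal G_{s-1}\vee\sigma(x(s),\beta(s))$, and $u(s)$ is measurable with respect to $\mathcal G_s\vee\sigma(x(s))$. Induction over $s>t_0$ shows that $\mathcal G_s\subseteq\mathcal K$ and that $x(s)$ and $u(s)$ are $\mathcal K$-measurable. Thus $\mathcal E\in\mathcal K$.

The variable $\Xi$ is independent of $\mathcal F_{t_0}\vee\sigma(w(t_0))$. Integrating it out gives a random function $h:\mathbb R^n\to[0,1]$, jointly measurable for $\mathcal G_{t_0}$ and the Borel sets, with

$$\mathbb P\big(\mathcal E\mid\mathcal F_{t_0}\vee\sigma(w(t_0))\big)=h(x(t_0+1)).$$

Omitting the argument $t_0$ of $z_1$, $V_1$ and $e$, we obtain from Lemma 2 and (12) that

$$\mathbb P(\mathcal E\mid\mathcal G_{t_0})=\int h\,\mathrm d\mathcal N(z_1,V_1),\qquad\mathbb P(\mathcal E\mid\mathcal F_{t_0})=\int h\,\mathrm d\mathcal N(z_1+A_Ke,W).$$

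Since $V_1\succeq W$, the density of $\mathcal N(z_1,W)$ is at most $\kappa$ times that of $\mathcal N(z_1,V_1)$. Together with (a), this gives

$$\int h\,\mathrm d\mathcal N(z_1,W)\le\alpha:=\min\{1,\kappa(1-\varrho)\}.$$

So $h$ is a test of level $\alpha$ for $\mathcal N(z_1,W)$ against $\mathcal N(z_1+A_Ke,W)$. By the Neyman–Pearson lemma, its power is at most $\Phi(\Phi^{-1}(\alpha)+\delta)$, which is (13).

(c) If $\xi(t_0)=0$, then $e(t_0)=0$ and $V_1(t_0)=W$. Hence $\delta=0$ and $\kappa=1$ in (13). ∎

Part (c) is the guarantee asserted in [1, Thm. 2]. Parts (a) and (b) settle, for the present scheme, the case $\xi>0$ left open there.

By (a), the constraints hold without loss conditioned on any positive-probability event $\{\xi(t_0)<\bar\xi\}$, the conditioning simulated in [1]. The bound is tight: for a state constraint with $c_i\ne0$ and $t_0=t-1$, equality holds whenever (8a) is active at $k=1$.

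The bound (13) is uniform in $t$, and its loss vanishes with $\xi$. Indeed, let $C=\operatorname{tr}(W^{-1}A_KV_\infty A_K^\top)$. Since $V_0\preceq\xi^2V_\infty$, Lemma 2 and the inequality $\det(I+M)\le\mathrm e^{\operatorname{tr}M}$ for $M\succeq0$ give

$$\kappa\le\mathrm e^{C\xi(t_0)^2/2},\qquad\mathbb E[\delta^2\mid\mathcal G_{t_0}]\le C\,\xi(t_0)^2.$$

*Remark 1.* In [1], (8a) is also imposed at $k=0$. Adding it to (10) leaves Theorems 1–3 and their proofs unchanged, and extends (a) and (c) to $t=t_0$.

### B. Stability and Cost

The budget preserves the usual average cost bound despite the randomization.

**Theorem 3.** *For every $T\ge1$,*

$$\sum_{t=0}^{T-1}\mathbb E\,\ell(x(t),u(t))\le T\ell_{ss}+\|x(0)\|_P^2+b(0).$$

*Moreover, $\sup_t\mathbb E\|x(t)\|^2<\infty$. For every realization, the difference between $x(t)$ and the LQR trajectory with the same initial state and disturbances tends to zero.*

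*Proof.* From (11) and $b(t)\ge J^*(t)\ge0$, every realization satisfies

$$\sum_{t\ge0}\|\gamma(t)\|_S^2\le b(0).\tag{14}$$

The difference from the LQR trajectory is $\sum_{s<t}A_K^{t-1-s}B\gamma(s)$. As $A_K$ is Schur stable, it is bounded by a deterministic constant and tends to zero. This also gives the moment bound. Finally, (9) yields

$$\mathbb E\,\ell(x(t),u(t))=\ell_{ss}+\mathbb E\|x(t)\|_P^2-\mathbb E\|x(t+1)\|_P^2+\mathbb E\|\gamma(t)\|_S^2.$$

Sum over $t$ and use (14). ∎

### C. Interpolating Variable

Theorem 2(c) is useful only if full resets occur. In this subsection all levels are at least $1/2$, so that $J^*(z,V)$ is nondecreasing in $V$. For a compact tolerance set $\mathcal B\ni0$, define

$$\mathcal X(t)=\{z:J^*(z,\hat V)\le b(t)\},\qquad\mathcal X_{\mathcal B}(t)=\{z:z+\mathcal B\subseteq\mathcal X(t)\}.$$

Both sets are closed, convex and determined by $\mathcal G_{t-1}$. The set $\mathcal X(t)$ contains $\mathcal Z_F$ and every initial state that the fixed tube $V_\infty$ admits within the budget. By monotonicity, the path remains in $\mathcal D$ as long as $\zeta_\theta\in\mathcal X(t)$.

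Call a stopping rule *$\mathcal B$-persistent* if $\tau(t)<1$ implies $z_0(t)\notin\operatorname{int}\mathcal X_{\mathcal B}(t)$. The rule $\tau=\bar\tau$ is $\{0\}$-persistent: if $\bar\tau<1$, then $\zeta_{\bar\tau}$ is a limit of points outside $\mathcal X(t)$.

**Theorem 4.** *Let all levels be at least $1/2$, and let the stopping rule be $\mathcal B$-persistent. Then for all $t\ge1$,*

$$\mathbb P(\xi(t)>0\mid\mathcal G_{t-1})\le2\,\mathbb P\big(x(t)\notin\mathcal X_{\mathcal B}(t)\mid\mathcal G_{t-1}\big).\tag{15}$$

*If also $\mathcal B\subset\operatorname{int}\mathcal Z_F$, then almost surely $\xi(t)=0$ for infinitely many $t$.*

*Proof.* If $\xi(t)>0$, then $z_0(t)$ is not interior to the convex set $\mathcal X_{\mathcal B}(t)$. This set therefore lies in a closed half-space whose boundary passes through $z_0(t)$. By Lemma 2, $x(t)$ is conditionally a nondegenerate Gaussian centered at $z_0(t)$. Hence

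$$\mathbb P\big(x(t)\notin\mathcal X_{\mathcal B}(t)\mid\mathcal G_t\big)\ge\tfrac12\mathbf 1\{\xi(t)>0\},$$

and conditioning on $\mathcal G_{t-1}$ gives (15).

For the second claim, choose $\rho>0$ such that $\|z\|\le2\rho$ implies $z\in\operatorname{int}\mathcal X_{\mathcal B}(t)$ for all $t$. This is possible since $\mathcal B\subset\operatorname{int}\mathcal Z_F$. With $\Delta(t)=z_0(t)-z_1(t-1)$, we have

$$z_0(t+1)=A_Kz_0(t)+B\gamma(t)+\Delta(t+1).\tag{16}$$

Let $\eta=\rho/\sum_{k\ge0}\|A_K^k\|$. Given $\mathcal G_{t-1}$, the variable $\Delta(t)$ is a Brownian motion with covariance $\hat V\preceq V_\infty$, stopped by time one. So, for a standard Brownian motion $Y$,

$$\mathbb P(\|\Delta(t)\|\le\eta\mid\mathcal G_{t-1})\ge a:=\mathbb P\Big(\max_{\theta\le1}\|Y_\theta\|\le\eta\|V_\infty\|^{-1/2}\Big)>0.$$

Suppose $\|z_0(t)\|\le r$. By (14), the response of (16) to $z_0(t)$ and $\gamma$ has an $\ell^2$-norm bounded by a deterministic constant depending on $r$. It therefore has norm at most $\rho$ at one of the next $L(r)$ steps, for a deterministic $L(r)$. If $\|\Delta\|\le\eta$ at all these steps, the response to $\Delta$ also has norm at most $\rho$. Persistence then forces a full reset.

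Thus the event $\mathcal R_t=\{\xi(s)=0\text{ for some }s>t\}$ satisfies

$$\mathbb P(\mathcal R_t\mid\mathcal G_t)\ge a^{L(r)}\quad\text{on }\{\|z_0(t)\|\le r\}.$$

Since $z_0(t)=\mathbb E[x(t)\mid\mathcal G_t]$, Theorem 3 and Fatou's lemma give $\liminf_t\|z_0(t)\|<\infty$ almost surely. Fix $t_1$. As $\mathcal R_t\subseteq\mathcal R_{t_1}$ for $t\ge t_1$, it follows that $\limsup_t\mathbb P(\mathcal R_{t_1}\mid\mathcal G_t)>0$. By Lévy's zero-one law, this sequence converges to the indicator of $\mathcal R_{t_1}$. Hence $\mathbb P(\mathcal R_{t_1})=1$ for every $t_1$. ∎

The randomization and the factor two are both inherent in exactness.

**Proposition 1.** *Let $X\sim\mathcal N(m,V)$ with $V\succ0$. Let $(z,\xi)$, $\xi\in[0,1]$, be any random pair with $X\mid(z,\xi)\sim\mathcal N(z,\xi^2V)$.*

*(a) If $(z,\xi)$ is a Borel function of $X$, then either $(z,\xi)=(m,1)$ almost surely or $(z,\xi)=(X,0)$ almost surely.*

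*(b) If $z$ lies almost surely in a fixed closed half-space $H$, then $\mathbb P(\xi>0)\ge2\,\mathbb P(X\notin H)$.*

*Proof.* (a) Write $(z,\xi)=F(X)$. For almost every value $y$, the law of $X$ given $F(X)=y$ is concentrated on $F^{-1}(y)$. If $\mathbb P(\xi>0)>0$, one of these laws is a nondegenerate Gaussian, and hence has the same null sets as $\mathcal N(m,V)$. Then $F(X)$ is almost surely constant, which forces $(z,\xi)=(m,1)$. Otherwise $\xi=0$ and $z=X$ almost surely.

(b) Take expectations in $\mathbb P(X\notin H\mid z,\xi)\le\frac12\mathbf 1\{\xi>0\}$. ∎

Case (b) occurs for a scalar system with $N=1$, $0<A_K<1$, no input constraint, and a half-line as $\mathcal Z_F$. The admissible initial states then form a half-line that does not depend on $V\preceq V_\infty$. The rule $\tau=\bar\tau$ attains equality in (15), and no exact initialization from the same prediction and budget resets with higher probability.

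It remains to implement a persistent rule without generating a continuous path. Fix $\Theta>0$ and let $\psi(s)=\sqrt{ns\log(\Theta/s)}$ on $(0,\Theta]$, so that $\psi^2\le n\Theta/\mathrm e$. For a standard Brownian motion $Y$ in $\mathbb R^n$, let $\sigma$ be the first time $s>0$ with $\|Y_s\|\ge\psi(s)$. We use two facts from [16, Thm. 2.1, Prop. 2.2 and their proofs]. First, $\sigma$ has density proportional to $\psi(s)^n/s$; equivalently, $\sigma\sim\Theta\exp(-\chi^2_{n+2}/n)$. Second,

$$\mathbb P(\sigma>h\mid Y_h=y)=\max\big\{0,\ 1-(h/\Theta)^{n/2}\mathrm e^{\|y\|^2/(2h)}\big\}.\tag{17}$$

By rotational symmetry, the direction of $Y_\sigma$ is uniform and independent of $\sigma$.

Let $\mathcal B$ be a polytope containing $\{V_\infty^{1/2}y:\|y\|^2\le n\Theta/\mathrm e\}$. Start at $(\theta,z)=(0,\hat z)$. While $\theta<1$ and $z\in\mathcal X_{\mathcal B}(t)$, put $h=1-\theta$ and $y=\hat V^{-1/2}(x(t)-z)$, and make the following move.

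- With probability (17), go to $(1,x(t))$.
- Otherwise, draw $(\sigma,Y_\sigma)$ from the law above, restricted to $\sigma<h$ and reweighted by the density of $\mathcal N(Y_\sigma,(h-\sigma)I)$ at $y$. Go to $(\theta+\sigma,\ z+\hat V^{1/2}Y_\sigma)$.

By convexity, testing $z\in\mathcal X_{\mathcal B}(t)$ takes one solution of (10) per vertex of $\mathcal B$. The weight is bounded unless $h\le\Theta$ and $\|y\|=\psi(h)$, which has probability zero. Rejection sampling therefore applies.

**Proposition 2.** *Let all levels be at least $1/2$. Given the past and $x(t)$, the output of this procedure has the law of $(\tau,\zeta_\tau)$ for a $\mathcal B$-persistent stopping time $\tau\le\bar\tau$. The expected number of moves per time step is at most $6(1+1/\Theta)$.*

*Proof.* Define $\tau$ by the same loop, where each move follows $\zeta$ until $Y_s=\hat V^{-1/2}(\zeta_{\theta+s}-z)$ has norm $\psi(s)$ or the path ends. By the strong Markov property, $Y$ is a standard Brownian motion on $[0,h]$ given $\mathcal H_\theta$. Conditioning on $x(t)$ fixes $Y_h=y$. Formula (17) and Bayes' rule then give exactly the stated move.

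Since $\hat V\preceq V_\infty$, the path stays in $z+\mathcal B\subseteq\mathcal X(t)$ during each move. Hence $\tau\le\bar\tau$. Persistence follows from the loop condition.

Extend the Brownian motion beyond time one. The untruncated move durations are then independent copies of $\sigma\le\Theta$, with

$$\mathbb E\sigma=\Theta(1+2/n)^{-(n+2)/2}\ge\Theta/6.$$

By Wald's identity, the expected number of them needed to reach a sum of one is at most $(1+\Theta)/\mathbb E\sigma$. ∎

### D. More General System Classes

Linearity can be dropped by interpolating the past disturbances instead of the state. Consider

$$x(t+1)=f(x(t),u(t),w(t)),\qquad u(t)=\pi(x(t),p(t)),$$

with deterministic $x(0)$ and independent standard normal $w(t)$. We assume the following.

- The maps $f$ and $\pi$ are continuous, and $f$ is injective in $w$, so past disturbances can be recovered. Non-Gaussian noise, such as uniform or Student noise, can be modeled inside $f$.
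- The parameter $p$, which may include feedback gains, ranges over a compact set $\mathcal P\subset\mathbb R^{n_p}$. Plans $(p_0,p_1,\dots)$ range over a closed, shift-invariant subset $\Pi$ of the product space $\mathcal P^{\mathbb N}$.
- The constraints require $(u(t),x(t+1))\in\mathcal C_i$ with probability at least $\varrho_i$, for closed sets $\mathcal C_i$.

Let $X(t)=(w(0),\dots,w(t-1))$. To evaluate a plan at time $t$ for a pair $(m,V)$, run the model from $x(0)$. Use the recorded parameters $p(0),\dots,p(t-1)$ as constants, followed by the plan. Draw the first $t$ disturbances from $\mathcal N(m,V)$ and the later ones as independent standard normal vectors. The plan is *feasible* if this model satisfies all chance constraints from time $t$ on.

The scheme applies (5)–(7) to $X(t)$, with a bridge of matching dimension. The previous prediction is

$$\hat m=(m(t-1),0),\qquad\hat V=\operatorname{diag}(V(t-1),I).$$

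It stops no later than the infimum of those $\theta$ for which $(\zeta_\theta,(1-\theta)\hat V)$ has no feasible plan. This yields $(m(t),V(t))$. It then selects any feasible plan in a $\mathcal G_t$-measurable way and applies its first parameter.

**Theorem 5.** *Under these assumptions, if a feasible plan exists at $t=0$, then the scheme is recursively feasible. For all $t_0\le t$,*

$$\mathbb P\big((u(t),x(t+1))\in\mathcal C_i\mid\mathcal G_{t_0}\big)\ge\varrho_i.$$

*On $\{\xi(t_0)=0\}$, the same bound holds conditioned on $\mathcal F_{t_0}$.*

*Proof.* Write the first $t$ model disturbances as $m+V^{1/2}g$ with standard normal $g$. For fixed noise, each model state and input is continuous in the recorded parameters, in $(m,V)$ and in the plan. Since $\mathcal C_i$ is closed, the reverse Fatou lemma shows that each satisfaction probability is upper semicontinuous. Feasibility is thus a closed condition.

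As $\Pi$ is compact, the set of data admitting a feasible plan is closed too. A measurable selection exists by the Kuratowski–Ryll-Nardzewski theorem. At $\theta=0$, the shifted plan generates the same model law as the previous plan, so it is feasible. Recursive feasibility follows as in Theorem 1.

By Lemma 1 and induction, $X(t)\mid\mathcal G_t\sim\mathcal N(m(t),V(t))$. The parameters $p(0),\dots,p(t)$ are $\mathcal G_t$-measurable. Hence the conditional law of $(u(t),x(t+1))$ is the model law, and the tower property gives the first bound.

Finally, integrate out $(w(s),\beta(s+1))_{s\ge t_0}$ as in the proof of Theorem 2(b). The satisfaction probability given $\mathcal F_{t_0}$ becomes $h(X(t_0))$ for a $\mathcal G_{t_0}$-measurable random function $h$. Given $\mathcal G_{t_0}$, it is $\int h\,\mathrm d\mathcal N(m(t_0),V(t_0))$. On $\{\xi(t_0)=0\}$, both equal $h(m(t_0))$. ∎

## V. Analytical Example

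We compare the two interpolations on a delay line. For $T\ge2$ and $d>0$, let $x=(x^0,\dots,x^{T+1})$ obey

$$x^0(t+1)=u(t)+w^0(t),\qquad x^i(t+1)=x^{i+1}(t)+w^i(t),\quad1\le i\le T+1,$$

with $x^{T+2}:=0$ and $W=\operatorname{diag}(\frac12,\frac12,1,\dots,1)$. The only constraint is $\mathbb P(x^0+x^1\le d)\ge\varrho$, and $q=\Phi^{-1}(\varrho)$. We take

$$x(0)=(0,\dots,0,2d),\quad Q=I,\quad R=d,\quad N=T+1,\quad\mathcal Z_F=\{0\}.$$

Here $K=0$, and $P$ does not depend on $d$. The terminal set satisfies Section III-C once $d\ge|q|\sqrt{T+1}$.

The initial pulse reaches the constrained output at time $T$. On its way it collects the independent standard normal variables

$$g_t=w^{T-t}(t)\quad(t\le T-2),\qquad g_{T-1}=w^0(T-1)+w^1(T-1).$$

### A. Interpolation along the Line

The scheme of [1] uses (4), imposes (8) for $0\le k<N$ together with $z_N\in\mathcal Z_F$, and optimizes over $\xi$ and the nominal inputs. Up to a constant, its cost is

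$$\sum_{k=0}^{N-1}\big(\|z_k\|_Q^2+\|v_k\|_R^2\big)+\|z_N\|_P^2+\xi^2\big(\|x(t)-\hat z\|_P^2+\operatorname{tr}(P\hat V)\big).$$

**Proposition 3.** *For every $\varrho\in(0,1)$ and $\alpha>0$, there are $T$ and $d$ such that the scheme of [1], started with $\xi(0)=0$, is feasible at all times and yet*

$$\mathbb P\big(x^0(T)+x^1(T)\le d\big)<\alpha.$$

*Proof.* For $t<T$, let $m_t$ be the component of $x(t)-\hat z$ with index $T+1-t$. Let $\nu_t$ be the corresponding diagonal entry of $\hat V$, with $m_0=\nu_0=0$. For $t\le T-2$,

$$m_{t+1}=\xi(t)m_t+g_t,\qquad\nu_{t+1}=\xi(t)^2\nu_t+1.$$

Put $G_t=g_0+\dots+g_{t-1}$ and

$$\mu_t(\xi)=q\sqrt{\xi^2\nu_t+T-t}-\xi m_t.$$

In the problem solved at time $t$, the tightened constraint for time $T$ reads

$$v_{T-t-1}\le-\big(d+G_t+\mu_t(\xi)\big).\tag{18}$$

The recursions also give

$$\mu_t(0)=q\sqrt{T-t},\qquad\mu_{t+1}(1)=\mu_t(\xi(t))-g_t.\tag{19}$$

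Fix $T$ and the disturbances, and let $d\to\infty$. All errors and variances are bounded uniformly in $d$ and in the interpolation variables. By induction over $t<T$, for large $d$ every tightened constraint other than (18) is slack, for every $\xi$, when the other nominal inputs vanish. Those inputs are therefore zero at the optimum, and (18) holds with equality. In particular, $u(t)=0$ for $t<T-1$, which continues the induction. At $t=0$ this argument involves no disturbance and proves initial feasibility. Shifting with $\xi=1$ gives feasibility at all later times.

The input in (18) contributes $(1+d)(d+G_t+\mu_t(\xi))^2$ to the cost. All other terms vary by $O(d)$ over $\xi\in[0,1]$. The optimal cost for fixed $\xi$ is thus a constant plus $2d^2\mu_t(\xi)+O(d)$, so every minimizer satisfies

$$\mu_t(\xi(t))\le\min\{\mu_t(0),\mu_t(1)\}+O(1/d).$$

Iterating this bound with (19), we obtain

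$$\begin{aligned}x^0(T)+x^1(T)-d&=g_{T-1}-\mu_{T-1}(\xi(T-1))\\&\ge\max_{1\le k\le T}\big(g_{T-k}+\dots+g_{T-1}-q\sqrt k\big)-O(1/d).\end{aligned}$$

Let $(Z_k)$ be a standard Gaussian random walk. Fatou's lemma gives

$$\liminf_{d\to\infty}\mathbb P\big(x^0(T)+x^1(T)>d\big)\ge\mathbb P\Big(\max_{1\le k\le T}Z_k/\sqrt k>q\Big).$$

By the law of the iterated logarithm, the right-hand side tends to one as $T\to\infty$. ∎

This contradicts [1, Thm. 2] with $t_0=0$. The last lower bound already exceeds $1-\varrho$ for $T=2$.

### B. Interpolation along the Bridge

On the same example, Theorem 2 bounds the violation probability by $1-\varrho$. To see that the tube also shrinks, take $\tau=\bar\tau$, $b(0)=2J^*(x(0),0)$, and the largest budget allowed by (11).

For fixed disturbances and bridges, $J^*$ equals $(1+d)(d+O(1))^2$ along every path before time $T$. No budget is spent before time $T-1$. Hence, for large $d$, all these steps are full resets and

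$$x^0(T)+x^1(T)=d-q+g_{T-1}.$$

The violation probability therefore tends to exactly $1-\varrho$ as $d\to\infty$. For $\varrho>1/2$, the nominal output keeps a distance $q$ from the constraint, whereas indirect feedback keeps a distance $q\sqrt T$.

## VI. Conclusion

Choosing the variance interpolation after seeing the prediction error can destroy closed-loop chance constraints. Stopping a Brownian bridge between prediction and measurement keeps the error exactly conditionally Gaussian. Exact tightening and variable-size tubes then become compatible with conditioning on the planning information at every time, and on the full history at every full reset.

The price is a randomized controller and several solutions of the optimal control problem per step. We have not optimized the stopping rule, and we do not claim a lower closed-loop cost than other schemes in general. Cost-optimal stopping rules and tractable versions of the nonlinear scheme remain open.

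## References

[1] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state and variance interpolation," arXiv:2304.07122, April 2023.

[2] B. Kouvaritakis and M. Cannon, *Model Predictive Control: Classical, Robust and Stochastic*. Springer, 2016.

[3] M. Farina, L. Giulioni, L. Magni, and R. Scattolini, "A probabilistic approach to model predictive control," in *Proc. IEEE CDC*, 2013, pp. 7734–7739.

[4] L. Hewing and M. N. Zeilinger, "Stochastic model predictive control for linear systems using probabilistic reachable sets," in *Proc. IEEE CDC*, 2018, pp. 5182–5188.

[5] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint – extended version," arXiv:2203.01073, 2022.

[6] H. Schlüter and F. Allgöwer, "Stochastic model predictive control using initial state optimization," *IFAC-PapersOnLine*, 2022.

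[7] C. Karam, M. Tacchi-Bénard, and M. Fiacchini, "A stochastic tube-based MPC framework with hard input constraints," arXiv:2602.19867, 2026.

[8] J. Teutsch and M. Leibold, "Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors," arXiv:2609.26416, 2026.

[9] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 109095, 2020.

[10] J. Köhler and M. N. Zeilinger, "Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise," arXiv:2407.13257, 2024.

[11] K. Wang and S. Gros, "Recursive feasibility of stochastic model predictive control with mission-wide probabilistic constraints," in *Proc. IEEE CDC*, 2021, pp. 2312–2317.

[12] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

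[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[14] J. Whitehouse, Z. S. Wu, A. Ramdas, and R. Rogers, "Brownian noise reduction: Maximizing privacy subject to accuracy constraints," arXiv:2206.07234, 2022.

[15] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," arXiv:2112.11079, 2021.

[16] M. Deaconu and S. Herrmann, "Hitting time for Bessel processes—walk on moving spheres algorithm (WoMS)," *Ann. Appl. Probab.*, vol. 23, no. 6, pp. 2259–2289, 2013.
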